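# Limits of training-sample debiasing for nonlinear cross-validated prediction metrics

Claude

*Autonomous unpublished manuscript*

## Abstract

Cross-validated estimates of a nonlinear prediction metric carry a second-order bias that grows as the validation folds shrink. Benkeser, Petersen and van der Laan (2020) proposed to reduce it by estimating nuisance parameters from the training sample. We determine how much any use of the training sample can achieve in the worst case over learning algorithms. The target is the average performance of $K$ fitted models, each validated on $m=n/K$ observations. Our lower bounds cover estimators that know the algorithm and refit it without limit.

For the sensitivity-constrained rate of negative prediction, with ROC curves having $\beta\ge2$ bounded derivatives, the minimax bias among estimators bounded by $n$ is of order $\{m\min(m,\log n)\}^{-\beta/2}$. When fold errors are weakly correlated, the minimax root mean squared error is of this order plus $n^{-1/2}$. Both rates are attained using only labels and ranks within the validation folds. With two derivatives and weakly correlated folds, root-$n$ estimation is therefore possible if and only if $K=O(n^{1/2}\log n)$. This exceeds the range of the standard estimator by only a logarithmic factor.

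**Keywords:** cross-validation; minimax lower bound; second-order remainder; moment matching; sensitivity; AUC

## 1 Introduction

A screening rule is often judged by a quantity that is not an average loss. A clinic may require that 95% of eventual cases be flagged, and then ask what fraction of patients can be spared follow-up. This fraction is the sensitivity-constrained rate of negative prediction (SCRNP; Zheng et al., 2018). Like the area under the ROC curve (AUC), it depends nonlinearly on the distribution of score and outcome. When such a metric is estimated by $K$-fold cross-validation (CV), second-order errors need not average out over the folds. With $m$ observations per fold, the standard estimator of the SCRNP has bias of order $1/m$.

Benkeser, Petersen and van der Laan (2020), hereafter BPV, identified this remainder as a cause of poor small-sample performance. They proposed to estimate nuisance parameters from the much larger training sample, reserving the validation fold for a first-order correction. Their limit theorem assumes that the resulting remainder is negligible. For aggressive learners they suggest nested CV, and they invite other strategies. This raises the question of what the best possible strategy can guarantee.

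Existing theory does not answer it. Central limit theorems for CV with many folds concern average losses under stability conditions (Bayle et al., 2020; Austern and Zhou, 2025; Fava, 2026). The known impossibility results also concern average losses. Nachum et al. (2026) bound the error of the usual CV estimator, and Luo and Barber (2024) bound the power of black-box tests. Elder (2016) and Gastpar et al. (2023) treat functions chosen using the whole sample, so that nothing is held out.

The closest work technically concerns $K$ separate samples of size $m$. Volgushev et al. (2019) found a square-root limit on the number of subsamples over which quantile estimates can be averaged. For a population of binomial parameters, Tian et al. (2017) and Vinayak et al. (2019) obtained the Wasserstein rates $1/m$ and $(m\log K)^{-1/2}$; Lee and Kennedy (2026) study smooth populations. Our rate has the same form, and we borrow their use of polynomial approximation and moment matching, which goes back to Lepski et al. (1999) and Cai and Low (2011). Their lower bounds do not transfer to CV, however. Here the analyst holds $n-m$ further observations on every fitted model, and can rerun the learner on all $\binom nm$ splits.

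In this paper we show that, in the worst case, this additional information does not improve the rate. Theorem 1 gives a lower bound for a general metric. It is proved with a simple feature-screening learner whose folds are nearly independent. Theorem 2 matches the bound for the SCRNP, for every number of equal folds. Corollary 1 shows that the obstruction persists at a fixed distribution, even when the influence functions converge and the first-order term is asymptotically normal.

## 2 Preliminaries

### 2.1 Notation and parameter of interest

We observe $n=Km$ independent copies of $O=(X,Y)\sim P$, where $Y\in\{0,1\}$ and $K\ge2$. They are divided into fixed folds $I_1,\dots,I_K$ of size $m$, and $N=n-m$ is the training size. A *learner* maps a training sample and an independent random seed to a function $\psi$ from its covariate space to $[0,1]$. Let $\psi_k$ be the fit that omits fold $k$. The $K$ seeds are independent.

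The *score law* $Q_k$ is the distribution of $(\psi_k(X),Y)$ for a new observation from $P$. A *metric* is a measurable map $\Phi$ from score laws to $[0,1]$. As in BPV, the target is

$$\phi_{\rm cv}=\frac1K\sum_{k=1}^K\Phi(Q_k).$$

Write $Z_k=\{(\psi_k(X_i),Y_i):i\in I_k\}$. Given the $k$th training sample and seed, $Z_k$ has law $Q_k^m$.

An *estimator* $\hat\phi$ is any measurable function of the data, the seeds and further independent randomness. It may be designed for the particular learner. This covers the three estimators of BPV, nested and repeated CV, and the bootstrap. Its bias is $E(\hat\phi-\phi_{\rm cv})$, and its root mean squared error (RMSE) is $\{E(\hat\phi-\phi_{\rm cv})^2\}^{1/2}$.

### 2.2 Dependence between folds

Correlation between folds can harm even linear metrics. To separate that problem from nonlinearity, some of our results use the following condition on the learner and $P$.

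**Condition A.** For every bounded measurable $h$ with $\int h(Q,z)\,Q^m(dz)=0$ for all $Q$,

$$E\Big\{\sum_{k=1}^K h(Q_k,Z_k)\Big\}^2\le 2\sum_{k=1}^K E\,h(Q_k,Z_k)^2 .$$

The condition says that averaging over folds reduces variance as it would for independent samples, up to a factor of two. Under it, ordinary CV estimates every bounded average loss with RMSE $O(n^{-1/2})$, for every $K$. Imposing it makes a lower bound stronger. Our upper bounds each use it for a single function $h$, and our upper bound on bias does not use it.

## 3 A lower bound for all estimators

Let $Q_-$ and $Q_+$ be score laws with the same probability of a case. Put

$$Q_\theta=\tfrac{1+\theta}2Q_++\tfrac{1-\theta}2Q_-,\qquad \varphi(\theta)=\Phi(Q_\theta),\qquad -1\le\theta\le1 .$$

Assume that $\varphi$ is continuous, and write $\Omega=\max\varphi-\min\varphi$. For an integer $r\ge1$ and $0<a<1$, define

$$\mathcal E=\inf_{\deg p\le r}\ \max_{|\theta|\le a}|\varphi(\theta)-p(\theta)| .$$

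This approximation error vanishes for linear metrics.

**Theorem 1.** *Suppose that $\mathcal E>0$ and that one of the following holds:*

*(a) $r=m$, in which case put $\tau=0$;*

*(b) $a\le\frac1{32}\min\{1,(r/m)^{1/2}\}$, in which case put $\tau=(n^38^{-r}/a)^{1/2}$.*

*Then there are a learner and two priors $\Pi_0,\Pi_1$ on $P$ with the following properties.*

*(i) For every $P$ charged by either prior, Condition A holds, and the $K$ pairs $(Q_k,Z_k)$ are within total variation distance $1/n$ of an i.i.d. sample. Each $Q_k$ equals some $Q_\theta$, with $|\theta|\le16a$ in case (b).*

*(ii) The laws of the data and seeds under the two priors are within total variation distance $\tau$.*

*(iii) Writing $E_\xi$ for expectation under prior $\Pi_\xi$, we have $E_1\phi_{\rm cv}-E_0\phi_{\rm cv}\ge\mathcal E/2$ and $\operatorname{var}_\xi(\phi_{\rm cv})\le\Omega^2/K$.*

The proof is in Appendix A. Three consequences follow. First, if $|\hat\phi|\le n$, then $|E_1\hat\phi-E_0\hat\phi|\le2n\tau$, so

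$$\sup_P|E(\hat\phi-\phi_{\rm cv})|\ge\mathcal E/4-n\tau. \tag{1}$$

Second, truncation to $[0,1]$ cannot increase the error. The same argument therefore gives, for every estimator,

$$\sup_P\operatorname{RMSE}(\hat\phi)\ge\mathcal E/4-\tau. \tag{2}$$

Third, consider the test that compares $\hat\phi$ with the midpoint of the two means in (iii). Its average error is at least $(1-\tau)/2$, so Chebyshev's inequality gives

$$\frac12\sum_{\xi=0,1}\operatorname{pr}_\xi\big(|\hat\phi-\phi_{\rm cv}|\ge\mathcal E/8\big)\ge\frac{1-\tau}2-\frac{64\,\Omega^2}{K\mathcal E^2}. \tag{3}$$

**Remark on the construction.** The learner selects a binary feature whose training values show a prescribed pattern. Because the pattern is prescribed, the prior can be tilted to cancel the training likelihood (compare Dawid, 1994). The difficulty is that the rejected features, and the features selected on other splits, could still reveal which prior is in force. In case (a) we cancel this information exactly, by adding features that are almost never selected. In case (b) we mask it, by adding two types of feature common to both priors.

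## 4 Examples

For a score law, let $g=\operatorname{pr}(Y=1)$, and let $F_y$ be the distribution function of the score $S$ given $Y=y$. Throughout this section, $F_0$ and $F_1$ are continuous and $g\in[g_*,1-g_*]$, for a fixed $g_*\in(0,1/2]$.

### 4.1 Area under the ROC curve

Here $\Phi(Q)=\int F_0\,dF_1$.

**Proposition 1.** *If $m=1$, then for every $n\ge2$ there is a learner for which every estimator has RMSE at least $1/40$ at some $P$ satisfying Condition A. If $m\ge2$, one estimator has RMSE $O(n^{-1/2})$ uniformly over learners and distributions satisfying Condition A.*

*Proof.* Take $g=1/2$. Under $Q_-$, let controls and cases be uniform on the first and second quarters of $[0,1]$, respectively. Under $Q_+$, use the third and fourth quarters. Then $\varphi(\theta)=(3+\theta^2)/4$, so $\mathcal E=a^2/8$ when $r=1$. Apply Theorem 1(a) and (2) with $a^2=4/5$.

For $m\ge2$, average $Y_i(1-Y_j)1\{S_i>S_j\}$ over ordered pairs $i\ne j$ in fold $k$. This U-statistic has conditional mean $g(1-g)\Phi(Q_k)$ and conditional variance $O(1/m)$. By Condition A, its average over folds is within $O(n^{-1/2})$ of $g(1-g)\phi_{\rm cv}$ in $L^2$. Divide by $\hat g(1-\hat g)$, where $\hat g$ is the overall proportion of cases truncated to $[g_*,1-g_*]$. ∎

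### 4.2 Sensitivity-constrained rate of negative prediction

Fix $\rho\in(0,1)$, so that the required sensitivity is $1-\rho$. Let $R$ be the distribution function of $F_1(S)$ given $Y=0$; it is a reflection of the ROC curve. Fix an integer $\beta\ge2$ and $B>1$. Let $\mathcal Q_\beta$ consist of the score laws for which $R(0)=0$, $R\in C^\beta[0,1]$, and $|R^{(j)}|\le B$ for $1\le j\le\beta$. On this class the SCRNP is

$$\Phi(Q)=\operatorname{pr}\{S\le F_1^{-1}(\rho)\}=g\rho+(1-g)R(\rho).$$

The case $\beta=2$ corresponds to the continuously differentiable densities assumed in Corollary 1 of BPV.

For a given learner, let $\mathcal P$ be the set of $P$ under which every $Q_k$ lies in $\mathcal Q_\beta$ almost surely. Let $\mathcal P_A$ be the subset satisfying Condition A. Define

$$\epsilon_{n,m}=\{m\min(m,\log n)\}^{-\beta/2}.$$

**Theorem 2.** *There are positive constants $c,C,n_0$, depending only on $(\rho,\beta,B,g_*)$, such that the following hold whenever $n=Km\ge n_0$ and $K\ge2$.*

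*(i) There is a learner for which every estimator with $|\hat\phi|\le n$ has absolute bias at least $c\,\epsilon_{n,m}$ at some $P\in\mathcal P_A$.*

*(ii) There is a learner for which every estimator has RMSE at least $c\,(n^{-1/2}+\epsilon_{n,m})$ at some $P\in\mathcal P_A$.*

*(iii) The estimator of Section 4.2.1 is bounded by $n$ and uses only labels and ranks within validation folds. For every learner, its absolute bias is at most $C\epsilon_{n,m}$ on $\mathcal P$, and its RMSE is at most $C(n^{-1/2}+\epsilon_{n,m})$ on $\mathcal P_A$.*

The proof is in Appendices B and C. It follows that, on $\mathcal P_A$, a uniform root-$n$ rate is attainable if and only if

$$K=O\big(n^{1-1/\beta}\log n\big).$$

By comparison, the standard plug-in estimator has worst-case bias of order $1/m$ and worst-case RMSE on $\mathcal P_A$ of order $n^{-1/2}+1/m$ (Appendix C). It attains the root-$n$ rate only when $K=O(n^{1/2})$. For $\beta=2$, its worst-case bias can thus be reduced by a factor of order $\min(m,\log n)$ and no more. That reduction requires no training data.

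#### 4.2.1 Proposed estimator

Fix an even $C^\infty$ function $\zeta$ that equals one on $[-1/2,1/2]$ and vanishes outside $(-1,1)$. Write $u=(1-\cos x)/2$ and $x_0=\arccos(1-2\rho)$. Then

$$p_d(u)=\frac{x_0}\pi+\sum_{l=1}^d\zeta(l/d)\,\frac{2\sin lx_0}{\pi l}\cos lx$$

is a polynomial in $u$, of degree at most $d$, that approximates $1\{u\le\rho\}$. Write it as $\sum_l\alpha_lu^l$. For $M\ge d$, define

$$w_M(j)=\sum_{l=0}^d\alpha_l\,\frac{(j)_l}{(M)_l},\qquad j=0,\dots,M,$$

where $(j)_l$ is the falling factorial. If $J\sim\operatorname{Bin}(M,u)$, then $Ew_M(J)=p_d(u)$.

Set $\eta=1/(1+4\beta)$ and

$$d=\Big\lfloor\tfrac14\eta g_*\{m\min(m,\log n)\}^{1/2}\Big\rfloor .$$

In a given validation fold, let $M$ be the number of cases. For each control $i$, let $J_i$ be the number of cases with a lower score. If $M\ge g_*m/2$, put

$$T=\frac Mm\,\rho+\frac1m\sum_{\text{controls }i}w_M(J_i).$$

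Otherwise put $T=0$. The estimator is the average of $T$ over the folds. If $d=0$, we simply take $\hat\phi=0$.

#### 4.2.2 Consequences for weak convergence

Let $D_k$ be the efficient influence function of the SCRNP of $\psi_k$, at the true nuisance parameters. By Theorem 2 of BPV, with $S=\psi_k(X)$ and $s=F_1^{-1}(\rho)$,

$$D_k=1\{S\le s\}-\Phi(Q_k)-\frac Yg\,\frac{\bar f(s)}{f_1(s)}\,\big(1\{S\le s\}-\rho\big).$$

Here $\bar f$ and $f_1$ are the marginal and case densities of the score. The first-order term in BPV's expansions is $L_n=n^{-1}\sum_k\sum_{i\in I_k}D_k(O_i)$.

**Corollary 1.** *Let $(K,m)$ run through a sequence with distinct training sizes, $n\to\infty$ and $K/(n^{1-1/\beta}\log n)\to\infty$. There are a learner, a prediction function $\psi^*$ with influence function $D^*$, and a set $\mathcal P^*$ of distributions, none depending on $n$, such that for every $P\in\mathcal P^*$:*

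*(i) $P\in\mathcal P_A$ at every term of the sequence;*

*(ii) the $D_k$ are uniformly bounded, and $\max_k\|D_k-D^*\|_{L^2(P)}\to0$;*

*(iii) $n^{1/2}L_n$ converges in distribution to $\mathcal N(0,\rho(1-\rho))$.*

*Nevertheless, for every sequence of estimators there is a $P\in\mathcal P^*$ under which $n^{1/2}(\hat\phi-\phi_{\rm cv})$ is not bounded in probability.*

The proof is in Appendix B. The corollary does not contradict Theorem 1 of BPV, which assumes a negligible remainder. It shows that, for this many folds, no method of nuisance estimation can secure that assumption from boundedness and convergence of the influence functions.

**Remark on the quantile remainder.** BPV's remainder contains the squared error of the estimated quantile. Appendix B shows that this term is unavoidable up to logarithms. Suppose that $n^{-1}\le a\le\frac1{32}\min\{1,(\log n/m)^{1/2}\}$, and that every fold's quantile is known in advance to within $16a$. For large $n$, the minimax RMSE is still at least $c(a/\log n)^\beta$. When $\beta=2$ this is $ca^2/\log^2n$.

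## 5 Discussion

For the SCRNP, the worst-case value of the training sample is at most a constant factor in bias and in RMSE. This remains true when the folds are nearly independent, so that average losses, and the AUC when $m\ge2$, are estimated at the root-$n$ rate. The large gains reported by BPV must therefore reflect favorable properties of the learners and distributions they studied. Nested CV cannot guarantee them for arbitrary learners.

Several limitations should be kept in mind. The target is $\phi_{\rm cv}$, not the performance of the model fitted to all the data. The learners in the lower bound screen many features: when $m>\log n$ the expected number is $\exp\{O(K\log n)\}$, which is polynomial in $n$ for fixed $K$. We have not verified Condition A for particular practical learners. Finally, the estimator of Section 4.2.1 is designed to establish the rate, and its constants are not tuned for small samples. It would be useful to determine the minimax rate under a bound on the learner's complexity, where the training sample should have real value.

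## Appendix A: Proof of Theorem 1

### A.1 The learner

The covariate contains two markers $S_-,S_+$, with $(S_\pm,Y)\sim Q_\pm$ under any fixed coupling. It also contains a fair sign $W_0$ and $n^3$ *blocks*, each a finite list of features with values $\pm1$. Under $P$, the features and $W_0$ are independent of one another and of $(S_-,S_+,Y)$. Thus $P$ is specified by the lists of feature means.

A feature is *eligible* if its $N$ training values are all $+1$ in case (a), or if exactly $\lfloor N/2\rfloor$ of them are $+1$ in case (b). Let $q(\theta)$ be the probability that a feature with mean $\theta$ is eligible.

The learner chooses a block uniformly at random. It takes $W$ to be the first eligible feature in that block, or $W_0$ if there is none. It predicts with $S_+$ when $W=1$ and with $S_-$ when $W=-1$. If $W$ has mean $\theta$, the resulting score law is $Q_\theta$.

Fix $P$. Let $\Xi_k^\gamma$ be the pair $(Q_k,Z_k)$ obtained when fold $k$ chooses block $\gamma$. It depends only on the data in block $\gamma$ and on the values of $(S_-,S_+,W_0,Y)$ in fold $k$. Hence the pairs for distinct folds using distinct blocks are independent, and the law of $\Xi_k^\gamma$ does not depend on $k$. Two folds choose the same block with probability at most $\binom K2n^{-3}\le1/n$. This proves the total variation claim in (i).

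For $h$ as in Condition A, put $e_k^\gamma=h(\Xi_k^\gamma)$ and $e_k=h(Q_k,Z_k)$. Each $e_k^\gamma$ has mean zero. For $k\ne l$, the Cauchy–Schwarz inequality gives

$$Ee_ke_l=n^{-6}\sum_\gamma Ee_k^\gamma e_l^\gamma\le n^{-3}Ee_1^2. \tag{4}$$

Condition A follows.

### A.2 The priors

For $\xi=0,1$, we will choose a finitely supported measure $\Lambda_\xi$ on $(-1,1)$, of total mass $|\Lambda_\xi|$, such that

$$\mu_\xi(d\theta)=q(\theta)\Lambda_\xi(d\theta)$$

is a probability measure. Under $\Pi_\xi$ the blocks are independent. Each has a Poisson number of features, with mean $|\Lambda_\xi|$. The feature means are drawn independently from $\Lambda_\xi/|\Lambda_\xi|$.

By Poisson thinning, a block contains an eligible feature with probability $1-e^{-1}$. Given that it does, the mean of the first such feature has law $\mu_\xi$. Therefore

$$E_\xi\phi_{\rm cv}=e^{-1}\varphi(0)+(1-e^{-1})\mu_\xi\varphi .$$

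The first claim in (iii) thus holds as soon as

$$\mu_1\varphi-\mu_0\varphi\ge\mathcal E. \tag{5}$$

Under either prior, the blocks are i.i.d. The argument for (4) then shows that the covariance of $\Phi(Q_k)$ and $\Phi(Q_l)$ is at most $n^{-3}$ times their common variance. That variance is at most $\Omega^2/4$, which proves the second claim in (iii).

For a column $w\in\{-1,1\}^n$, define

$$\Gamma_\xi(w)=\int\prod_{i=1}^n\frac{1+\theta w_i}2\,\Lambda_\xi(d\theta),\qquad \Delta=\sum_w\big\{\Gamma_1(w)^{1/2}-\Gamma_0(w)^{1/2}\big\}^2 .$$

A block displays the list of columns $(w^1,\dots,w^L)$ with probability $e^{-|\Lambda_\xi|}\prod_l\Gamma_\xi(w^l)/L!$. Summing over lists shows that the Hellinger affinity between its two laws is $e^{-\Delta/2}$. Everything outside the blocks is independent of them and has the same law under both priors. The total variation distance in (ii) is therefore at most

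$$(1-e^{-n^3\Delta})^{1/2}\le(n^3\Delta)^{1/2}. \tag{6}$$

It remains to choose the $\Lambda_\xi$. By Chebyshev's alternation theorem, the error of the best approximation to $\varphi$ alternates between $\pm\mathcal E$ at points $\theta_0<\dots<\theta_{r+1}$ in $[-a,a]$. The divided-difference weights $c_l=\prod_{j\ne l}(\theta_l-\theta_j)^{-1}$ alternate in sign and annihilate polynomials of degree at most $r$. Normalize their positive and negative parts to be probability measures. Suitably labeled, these measures $\nu_0,\nu_1$ have equal moments up to order $r$ and satisfy

$$\nu_1\varphi-\nu_0\varphi=2\mathcal E .$$

### A.3 Case (a)

Here $r=m$ and $q(\theta)=2^{-N}(1+\theta)^N$. For small $t>0$, adjoin the $N$ nodes $-1+t,\dots,-1+Nt$ to $\theta_0,\dots,\theta_{m+1}$. There are now $n+2$ nodes, so their divided-difference weights annihilate polynomials of degree at most $n$.

Let $\Lambda_0,\Lambda_1$ be the two signed parts of these weights, labeled as above and divided by their common integral of $q$. Each column probability is a polynomial in $\theta$ of degree $n$. Hence $\Gamma_0=\Gamma_1$ and $\Delta=0$.

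Before normalization, $q$ times the weight at $\theta_l$ tends to $2^{-N}c_l$ as $t\to0$. At each new node the weight is $O(t^{1-N})$ and $q$ is $O(t^N)$, so their product tends to zero. Thus $\mu_\xi\to\nu_\xi$ in total variation, and (5) holds for small $t$.

### A.4 Case (b)

Put $b=16a$, so that $b\le1/2$ and $mb^2\le r/4$. Define

$$\mu_\xi=\tfrac12\nu_\xi+\tfrac14(\delta_{-b}+\delta_b),\qquad \Lambda_\xi=\mu_\xi/q .$$

Then (5) holds with equality, and every feature mean lies in $[-b,b]$.

Let $j=\lfloor N/2\rfloor$, so that $q(\theta)=\binom Nj2^{-N}(1+\theta)^j(1-\theta)^{N-j}$. The weight $\Gamma_\xi(w)$ depends only on the number $x$ of positive entries in $w$. The total weight of the columns with a given $x$ is $\kappa_x\,\mu_\xi G_t$, where $t=2(x-j)-m$ and

$$\kappa_x=\frac{\binom nx2^{-n}}{\binom Nj2^{-N}},\qquad G_t(\theta)=(1-\theta^2)^{m/2}\exp(t\operatorname{artanh}\theta).$$

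We have $\kappa_x\le1$, because convolution cannot increase the largest value of a probability mass function. Consequently

$$\Delta\le\sum_t\frac{(\mu_1G_t-\mu_0G_t)^2}{\mu_0G_t+\mu_1G_t}.$$

The atoms at $\pm b$ bound the denominator from below:

$$\mu_0G_t+\mu_1G_t\ge\tfrac12(1-b^2)^{m/2}e^{|t|b}\ge\tfrac12e^{-2mb^2/3+|t|b}.$$

For the numerator, note that $G_t$ is analytic in the unit disc. On the circle $|z|=b/4=4a$ we have $|\operatorname{artanh}z|\le b/3$, so $|G_t(z)|\le e^{mb^2/32+|t|b/3}$. The first $r$ moments cancel, and Cauchy's estimate for the remaining Taylor coefficients gives

$$|\mu_1G_t-\mu_0G_t|\le\tfrac13\,4^{-r}e^{mb^2/32+|t|b/3}.$$

The values of $t$ are spaced two apart, and $e^{mb^2}\le2^r$. Hence

$$\Delta\le\frac29\,8^{-r}\sum_te^{-|t|b/3}\le\frac29\,8^{-r}\,\frac2{1-e^{-2b/3}}\le\frac{8^{-r}}b .$$

Together with (6), this proves (ii). ∎

For later reference, $|\Lambda_\xi|\le\max_{|\theta|\le b}1/q(\theta)\le Cn^{1/2}e^{nb^2}$. This gives the feature count quoted in Section 5.

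## Appendix B: Lower bounds for the SCRNP

### B.1 Proof of Theorem 2(i) and (ii)

Fix a $C^\infty$ function $\chi$ with compact support in $(0,1)$ that equals one near $\rho$. Choose $\delta_0$ so that $\chi=1$ on $[\rho-\delta_0,\rho+\delta_0]$ and $\delta_0\|\chi'\|_\infty\le1/2$. For $0<\delta\le\delta_0$, put $\lambda=\delta a/r$ and $g=1/2$, and define

$$F_{1,\theta}(s)=s+\theta\delta\chi(s),\qquad F_{0,\theta}=F_{1,\theta}+\omega,\qquad \omega(s)=c_0\lambda^\beta\chi(s)\cos\frac{\pi(s-\rho)}\lambda .$$

These functions are affine in $\theta$, as Theorem 1 requires. The first $\beta$ derivatives of $\omega$ are $O(c_0)$, and those of $F_{1,\theta}^{-1}$ are uniformly bounded. Also $R_\theta(u)=u+\omega\{F_{1,\theta}^{-1}(u)\}$. For a small fixed $c_0$, these formulas therefore define score laws $Q_\theta\in\mathcal Q_\beta$ for all $|\theta|\le1$.

Since $F_{1,\theta}^{-1}(\rho)=\rho-\theta\delta$,

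$$\varphi(\theta)=\rho+\tfrac12c_0\lambda^\beta\cos(\pi r\theta/a).$$

The cosine alternates between $\pm1$ at $2r+1\ge r+2$ points of $[-a,a]$. Hence

$$\mathcal E=\tfrac12c_0(\delta a/r)^\beta,\qquad \Omega=2\mathcal E. \tag{7}$$

If $m\le\log n$, apply Theorem 1(a) with $a=1/2$. If $m>\log n$, apply Theorem 1(b) with

$$r=\lceil(\beta+4)\log n\rceil,\qquad a=\tfrac1{32}(\log n/m)^{1/2}.$$

With this $r$, we have $\tau\le n^{-\beta-2}$ whenever $a\ge1/n$, which holds for large $n$. In both cases $\mathcal E\ge c\,\delta^\beta\epsilon_{n,m}$.

Take $\delta=\delta_0$. Because $\epsilon_{n,m}\ge n^{-\beta}$, inequalities (1) and (2) give part (i) and the term $\epsilon_{n,m}$ in part (ii). Using (7) and Theorem 1(b) with the same $r$ and a general $a$ proves the remark in Section 4.2.2.

For the term $n^{-1/2}$, let the learner ignore its training data and output $X\in[0,1]$. The folds are then independent. Take $g=1/2$, $F_1(s)=s$ and $F_0(s)=s\pm c_1n^{-1/2}\chi(s)$, with $c_1$ small. The two targets differ by $c_1n^{-1/2}$, while the total variation distance between the two sample laws is $O(c_1)$. Le Cam's two-point inequality gives RMSE at least $cn^{-1/2}$. Using whichever of the two learners gives the larger bound completes the proof. ∎

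### B.2 Proof of Corollary 1

Along the sequence, $n^{1/2}\epsilon_{n,m}\to\infty$. Choose $\delta=\delta_n\to0$ slowly enough that $n^{1/2}\mathcal E\to\infty$ in (7).

Let $S_*$ be uniform on $[0,1]$ and independent of $Y$, and let $\psi^*$ output $S_*$. Then $D^*=(1-2Y)(1\{S_*\le\rho\}-\rho)$, which has variance $\rho(1-\rho)$. The densities in B.1 are uniformly within $C\delta$ of one. We can therefore couple the markers with $S_*$ so that $\operatorname{pr}(S_\pm\ne S_*)\le C\delta$.

Form one covariate containing $S_*$ together with separate markers and blocks for each term of the sequence. The learner identifies the term from its training size and uses the corresponding markers and blocks. At other training sizes, and at the finitely many terms where B.1 does not apply, it outputs $S_*$. Let $\mathcal P^*$ contain all distributions obtained by choosing, for each term, blocks charged by $\Pi_0$ or $\Pi_1$. Claim (i) follows from Theorem 1(i).

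For every fit, the quantile and the SCRNP are $\rho+O(\delta)$, and the density ratio in $D_k$ is $1+O(\delta)$. The score equals $S_*$ with probability $1-O(\delta)$. Thus $\|D_k-D^*\|_{L^2(P)}^2\le C\delta$, which proves (ii).

Now put $e_k=m^{-1}\sum_{i\in I_k}(D_k-D^*)(O_i)$. Given the block chosen by fold $k$, this variable has mean zero. It depends only on that block and on the remaining variables in fold $k$, so (4) applies. It follows that

$$E\Big\{L_n-n^{-1}\sum_{i=1}^nD^*(O_i)\Big\}^2\le C\delta/n .$$

The central limit theorem gives (iii).

Finally, draw the blocks for the different terms independently, each from $(\Pi_0+\Pi_1)/2$. The covariates belonging to other terms carry no information about the current blocks, so (3) remains valid. By (7), the prior average of $P(|\hat\phi-\phi_{\rm cv}|\ge\mathcal E/8)$ is at least $1/2-o(1)$. By the reverse Fatou lemma, this probability has limit superior at least $1/2$ for some fixed $P\in\mathcal P^*$. Since $n^{1/2}\mathcal E\to\infty$, the conclusion follows. ∎

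## Appendix C: Upper bounds for the SCRNP

**Lemma 1.** *For every $d\ge1$ and every score law in $\mathcal Q_\beta$,*

$$\int_0^1\big(p_d(u)-1\{u\le\rho\}\big)^2du\le\frac Cd,\qquad\Big|\int_0^1p_d\,dR-R(\rho)\Big|\le Cd^{-\beta}.$$

*Proof.* Let $f$ be the $2\pi$-periodic extension of $1\{|x|\le x_0\}$ from $[-\pi,\pi]$. Let $\check\zeta$ be the inverse Fourier transform of $\zeta$; it is a Schwartz function with integral one. Comparing Fourier coefficients gives

$$p_d(u(x))=\int f(x-y/d)\,\check\zeta(y)\,dy .$$

For $x\in[0,\pi]$, the nearest jump of $f$ is at distance $|x-x_0|$. The error $e(x)=p_d(u(x))-f(x)$ therefore satisfies

$$|e(x)|\le C(1+d|x-x_0|)^{-\beta-1}.$$

This proves the first bound, and also the second when $d<2\beta$.

Suppose that $d\ge2\beta$. The difference in the second bound is $\int_0^\pi e(x)A(u(x))\,dx$, where $A(u)=\{u(1-u)\}^{1/2}R'(u)$. The cosine coefficients of $e$ vanish up to order $d/2$. We may therefore subtract from $A$ its Taylor polynomial of degree $\beta-2$ at $\rho$. Since $A$ is bounded on $[0,1]$ and has $\beta-1$ bounded derivatives near $\rho$, the remainder is at most $C|u-\rho|^{\beta-1}\le C|x-x_0|^{\beta-1}$. Integrating against the bound on $e$ gives $Cd^{-\beta}$. ∎

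For a function $w$ on $\{0,\dots,M\}$, write $\|w\|^2=(M+1)^{-1}\sum_jw(j)^2$.

**Lemma 2.** *If $1\le d\le M/2$, then $\|w_M\|^2\le C(1+e^{4d^2/M}M^{-1/2})$.*

*Proof.* Let $p$ be any polynomial of degree at most $d$, and let $w$ be its unbiased estimator, defined as in Section 4.2.1. Write $J\sim\operatorname{Bin}(M,u)$ as a sum of Bernoulli variables. The Hoeffding decomposition gives

$$Ew(J)^2=\sum_{l=0}^d\frac{\{u(1-u)\}^l\,p^{(l)}(u)^2}{l!\,(M)_l}.$$

The integral of the left side over $u\in[0,1]$ is $\|w\|^2$.

Consider the orthonormal Legendre polynomials on $[0,1]$. Their $l$th derivatives are orthogonal for the weight $\{u(1-u)\}^l$. For degree $j$ with $l\le j\le d$, the squared norm is $(j+l)!/(j-l)!\le(2d^2)^l$. Since $(M)_l\ge(M/2)^l$, it follows that

$$\|w\|^2\le e^{4d^2/M}\int_0^1p^2 .$$

Put $d'=\min(d,\lceil M^{1/2}\rceil)$, and apply this inequality separately to $p_{d'}$ and $p_d-p_{d'}$. The first contributes $O(1)$. The second is either zero or, by Lemma 1, has squared $L^2$ norm $O(M^{-1/2})$. ∎

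**Lemma 3.** *Consider $M\ge1$ cases and $M'\ge1$ controls drawn from a law in $\mathcal Q_\beta$. For every $w$,*

$$\operatorname{var}\Big\{\frac1{M'}\sum_iw(J_i)\Big\}\le\Big(\frac B{M'}+\frac{4B^2}{M+1}\Big)\|w\|^2 .$$

*Proof.* Let $U_1<\dots<U_M$ be the ordered values of $F_1(S)$ among the cases, and set $U_0=0$ and $U_{M+1}=1$. The spacings $V_j=U_{j+1}-U_j$, for $0\le j\le M$, are uniformly distributed on the simplex.

Given the cases, the $J_i$ are independent, with $\operatorname{pr}(J_i=j)=R(U_{j+1})-R(U_j)\le BV_j$. The expected conditional variance is therefore at most $B\|w\|^2/M'$.

The conditional mean is $H(V)=\sum_jw(j)\{R(U_{j+1})-R(U_j)\}$, where $U_{j+1}=V_0+\dots+V_j$. Its partial derivatives are

$$\partial_iH=w(i)R'(U_{i+1})+\sum_{j>i}w(j)\{R'(U_{j+1})-R'(U_j)\}.$$

Thus $|\partial_iH|\le B|w(i)|+B\sum_j|w(j)|V_j$. By Jensen's inequality,

$$\sum_iV_i(\partial_iH)^2\le4B^2\sum_iV_iw(i)^2 .$$

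The Poincaré inequality for the Dirichlet distribution (see Stannat, 2000) implies that, for uniform $V$ and continuously differentiable $H$,

$$\operatorname{var}H\le\frac1{M+1}\,E\sum_iV_i(\partial_iH)^2 .$$

Hence $\operatorname{var}H\le4B^2\|w\|^2/(M+1)$, and the lemma follows. ∎

**Proof of Theorem 2(iii).** If $d=0$, then $\epsilon_{n,m}$ is bounded below by a positive constant and there is nothing to prove. Otherwise $d^{-\beta}\le C\epsilon_{n,m}$.

Fix $Q\in\mathcal Q_\beta$. By Chernoff's inequality, the event $M<g_*m/2$ has probability at most $e^{-g_*m/8}\le Cm^{-\beta}$. Outside this event, $d\le M/2$ and $4d^2/M\le\eta\log n$. Lemma 2 then gives

$$\|w_M\|^2\le C(1+n^\eta m^{-1/2}).$$

In particular, $|T|\le1+(M+1)^{1/2}\|w_M\|\le Cn^{(1+\eta)/2}$, which is at most $n$ for large $n$.

Given the labels and its own score $S_i$, a control has $J_i\sim\operatorname{Bin}(M,F_1(S_i))$. Outside the exceptional event, the conditional mean of $T$ given the labels is therefore

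$$\frac Mm\,\rho+\Big(1-\frac Mm\Big)\int p_d\,dR .$$

Lemmas 1 and 3, together with $\operatorname{var}(M/m)\le1/m$, yield

$$|Q^mT-\Phi(Q)|\le C\epsilon_{n,m},\qquad \operatorname{var}_Q(T)\le\frac Cm\,(1+n^\eta m^{-1/2}).$$

Applying the first inequality to each $Q_k$ proves the bias bound for every learner.

Under Condition A, with $h(Q,z)=T(z)-Q^mT$, the mean squared error is at most

$$C\epsilon_{n,m}^2+\frac Cn\,(1+n^\eta m^{-1/2}).$$

If $m\ge n^{2\eta}$, the last term is $O(1/n)$. Otherwise $n^{\eta-1}=n^{-4\beta\eta}\le m^{-2\beta}\le\epsilon_{n,m}^2$. This proves the RMSE bound. ∎

**The standard estimator.** Define the fold estimate to be zero when the fold has no cases. Otherwise, up to a term of size at most $1/m$, it has the same form as $T$ with $w(j)=1\{j<\lceil\rho M\rceil\}$. Given $M$, we have $Ew(J_i)=ER(U_{\lceil\rho M\rceil})$. This order statistic has mean $\rho+O(1/M)$ and variance of order $1/M$. Taylor's theorem gives bias $O(1/m)$, and Lemma 3 with Condition A gives RMSE $O(n^{-1/2}+1/m)$.

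To see that the bias bound is attained, use a learner that ignores its data. Take $g=1/2$, and compare $R(u)=u$ with $R(u)=u+c\,u(1-u)(u-\rho)^2$ for small $c$. The two targets agree, while the expectations of the estimator differ by order $1/m$. The term $n^{-1/2}$ is necessary by Theorem 2(ii).
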